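# ON THE WORST-CASE ERROR OF THE CAUCHY ALGORITHM IN THE $l_2$ NORM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Cauchy algorithm with exact line search is applied to a strictly convex quadratic function with condition number $\kappa>1$. With $\rho=(\kappa-1)/(\kappa+1)$, we prove that $k$ steps multiply the Euclidean error by at most $\kappa^{1/(2\kappa)}\rho^k<1.21\,\rho^k$. We also determine the worst case over all dimensions, for every $k$, up to a factor $e^{O(1/\kappa)}$. This gives the worst-case number of iterations for any relative accuracy $\varepsilon\le 1/2$, up to an additive absolute constant.

**Key words.** Cauchy method, steepest descent, Euclidean norm, r-linear convergence, worst-case complexity.

## 1. Introduction

The Cauchy algorithm minimizes a function by successive exact line searches along the negative gradient. On a strictly convex quadratic with hessian $Q$ and condition number $\kappa>1$, each step multiplies the error in the norm $\|x\|_Q=\sqrt{x^TQx}$ by at most

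$$\rho=\frac{\kappa-1}{\kappa+1},$$

see Ref. 2. The limiting zigzag of the iterates was described by Akaike, Ref. 1, and further asymptotic results appear in Ref. 7, 8, 9.

The Euclidean error behaves differently. Equivalence of norms gives

$$\|x^k-x^*\|_2\le\sqrt\kappa\,\rho^k\,\|x^0-x^*\|_2,\tag{1}$$

which is useless during roughly the first $\frac14\kappa\ln\kappa$ iterations. Karas, da Mota and Ribeiro, Ref. 6, proved q-linear convergence in the $l_2$ norm with factor $\sqrt{1-1/\kappa}$. They showed that a single step can do worse than $\rho$, and asked for the best factor.

The sharp one-step bound was found by Yuan, Ref. 10. For large $\kappa$ the best one-step factor is about $1-1/\kappa$ (see Section 2 and Theorem 3.2), whereas $\rho$ is about $1-2/\kappa$. Iterating it therefore loses half of the rate.

For general smooth strongly convex functions, de Klerk, Glineur and Taylor obtained the exact rate of the objective values, Ref. 3. Their one-step factor for the distance, $(\kappa-1)/(2\sqrt\kappa)$, Ref. 4, exceeds $1$ for large $\kappa$.

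To our knowledge, (1) and the powers of Yuan's factor are the best available $k$-step bounds in the $l_2$ norm. The first has the right rate and a large constant, and the second has constant $1$ and the wrong rate. We show that the right rate comes with a constant close to $1$: for every strictly convex quadratic, starting point and $k$,

$$\|x^k-x^*\|_2\le\kappa^{1/(2\kappa)}\rho^k\,\|x^0-x^*\|_2 .\tag{2}$$

The constant in (2) never exceeds $e^{1/(2e)}<1.21$, and it tends to $1$ as $\kappa\to\infty$.

We then identify the worst case. Let $W_k(\kappa)$ be the supremum of $\|x^k-x^*\|_2/\|x^0-x^*\|_2$ over all dimensions, all strictly convex quadratics with condition number $\kappa$, and all $x^0\ne x^*$. We prove that

$$W_k(\kappa)=\rho^k\exp\left(\frac{k\,(1-\kappa^{-1/(2k)})+O(1)}{\kappa}\right),\tag{3}$$

where $O(1)$ is bounded by an absolute constant for all $\kappa>1$ and $k\ge1$. It follows that reducing the error by a factor $\varepsilon\le1/2$ takes, in the worst case,

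$$\frac{\ln(1/\varepsilon)}{\ln(1/\rho)}+\frac{\ln\kappa}{4}+O(1)$$

iterations. The second term obtained from (1) is about $\kappa$ times larger.

Section 2 uses planar examples to compare one step with several. Section 3 contains the upper bounds, and Section 4 the construction that matches them. Section 5 derives the iteration count and records what remains open.

## 2. The difference between one step and many

Take $f(x)=\frac12x^TQx$ with $Q=\operatorname{diag}(1,\kappa)$. As computed in Ref. 6, a Cauchy step sends $(s,t)\ne0$ to

$$\frac{(\kappa-1)st}{s^2+\kappa^3t^2}\,(\kappa^2t,\,-s).\tag{4}$$

In particular, $(\kappa,\pm1)$ is sent to $\rho\,(\kappa,\mp1)$. This classical example shows that

$$W_k(\kappa)\ge\rho^k.\tag{5}$$

If instead $x^0=(\kappa^{3/4},1)$, then (4) gives

$$\frac{\|x^1\|_2^2}{\|x^0\|_2^2}=\Big(1-\frac1\kappa\Big)^2\,\frac{1+\kappa^{-5/2}}{(1+\kappa^{-3/2})^3}.$$

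So no one-step factor can be smaller than $1-1/\kappa-O(\kappa^{-3/2})$.

In the plane such a slow step is paid back at once. By (4), $x^{k+2}$ is a multiple of $x^k$. Two steps therefore contract all norms by the same factor, which is at most $\rho^2$. This argument fails in higher dimension, where (3) shows that slow steps can accumulate. Our task is to find how far they can accumulate.

## 3. The r-linear convergence in the $l_2$ norm

Let $f(x)=\frac12x^TQx+b^Tx+c$, where $Q\in\mathbb R^{n\times n}$ is symmetric with eigenvalues $0<\lambda_1\le\dots\le\lambda_n$ and $\kappa=\lambda_n/\lambda_1>1$. Denote the minimizer by $x^*$.

**Algorithm 3.1.** Cauchy

Data: $x^0\in\mathbb R^n$.
FOR $j=0,1,2,\dots$
  $g^j=\nabla f(x^j)$; if $g^j=0$, stop
  $\alpha_j=(g^j)^Tg^j/(g^j)^TQg^j$
  $x^{j+1}=x^j-\alpha_jg^j$
END.

If the algorithm stops, all later iterates are taken to be $x^*$. The errors are unchanged by translating the variable or multiplying $f$ by a positive number. We therefore assume in the proofs that $x^*=0$, $\lambda_1=1$ and $\lambda_n=\kappa$, so that $g^j=Qx^j$. Write

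$$X_j=\|x^j\|_2^2,\qquad E_j=\|x^j\|_Q^2,\qquad G_j=\|g^j\|_2^2,\qquad D_j=E_j-E_{j+1},$$

$$m_j=\frac1{\alpha_j}\in[1,\kappa],\qquad s_j=\kappa\alpha_j-1\ge0.$$

Note that $E_j\ge X_j$. We shall often use

$$\frac2{1-\rho}=\kappa+1,\qquad\frac{\rho^2}{1-\rho^2}=\frac{(\kappa-1)^2}{4\kappa}.$$

The first lemma is the one-step case of identities of Hestenes and Stiefel, Ref. 5.

**Lemma 3.1.** If $x^j\neq0$, then $D_j=\alpha_jG_j$ and $X_j-X_{j+1}=\alpha_j(E_j+E_{j+1})$.

*Proof.* Expanding the squares gives $E_{j+1}=E_j-2\alpha_jG_j+\alpha_j^2m_jG_j=E_j-\alpha_jG_j$ and $X_{j+1}=X_j-2\alpha_jE_j+\alpha_j^2G_j=X_j-\alpha_j(2E_j-D_j)$. □

Part (a) below is the Kantorovich bound. The other two parts come from its standard proof by keeping track of the stepsize.

**Lemma 3.2.** If $x^{j+1}\ne0$, then

(a) $E_{j+1}\le\rho^2E_j$, that is, $D_j\ge(1-\rho^2)E_j$;

(b) $E_{j+1}\le(\kappa-1)s_jD_j$;

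(c) $(\kappa+1)\alpha_jE_j\ge D_j+E_{j+1}/\rho^2$.

*Proof.* The matrix $Q(Q-I)(\kappa I-Q)$ is positive semidefinite. Evaluating its quadratic form at $x^j$ gives $\kappa E_j\le(\kappa+1-m_j)G_j$. Since $G_j=m_jD_j$, this is

$$\kappa E_{j+1}\le(m_j-1)(\kappa-m_j)D_j.\tag{6}$$

Part (b) follows from $\kappa-m_j=m_js_j$ and $m_j\le\kappa$.

Now write $m_j=\frac{\kappa+1}2(1+\rho y)$ and $F=E_{j+1}/\rho^2>0$. Then (6) reads

$$(1-\rho^2)F\le(1-y^2)D_j.\tag{7}$$

Hence $|y|<1$, and dropping $y^2$ gives (a).

Since $(\kappa+1)\alpha_j=2/(1+\rho y)$ and $E_j=\rho^2F+D_j$, part (c) is equivalent to

$$(1-\rho y)D_j\ge(1+\rho y-2\rho^2)F.$$

This follows from (7) and the identity

$$(1-\rho y)(1-\rho^2)-(1-y^2)(1+\rho y-2\rho^2)=(1+\rho y)(\rho-y)^2.\qquad\square$$

The next lemma links consecutive steps: two short steps force a sharp drop in $D_j$. It restates the familiar fact that the Ritz values of $Q$ on $\operatorname{span}\{g^j,g^{j+1}\}$ do not exceed $\lambda_n$.

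**Lemma 3.3.** If $x^{j+1}\ne0$, then $D_{j+1}\le s_js_{j+1}D_j$.

*Proof.* We have $g^{j+1}=g^j-\alpha_jQg^j$ and $(g^{j+1})^Tg^j=0$. Thus

$$G_{j+1}=\alpha_j(g^{j+1})^T(\kappa I-Q)g^j.$$

The matrix $\kappa I-Q$ is positive semidefinite, and its quadratic form at $g^j$ equals $m_js_jG_j$. The Cauchy–Schwarz inequality gives

$$G_{j+1}^2\le\alpha_j^2\,(m_js_jG_j)\,(m_{j+1}s_{j+1}G_{j+1}).$$

Dividing by $m_{j+1}G_{j+1}$ yields the claim. □

**Theorem 3.1.** Let $f$ be a strictly convex quadratic with condition number $\kappa>1$, and let $(x^k)$ be generated by Algorithm 3.1. Then, for all $k\ge1$,

$$\|x^k-x^*\|_2\le\kappa^{1/(2\kappa)}\left(\frac{\kappa-1}{\kappa+1}\right)^k\|x^0-x^*\|_2 .$$

*Proof.* We may suppose $x^k\ne0$, and scale $x^0$ so that $X_k=\rho^{2k}$. We must show that $X_0\ge\kappa^{-1/\kappa}$.

Since $E_k\ge X_k$, Lemma 3.2(a) gives

$$E_j\ge\rho^{2j}\quad(0\le j\le k),\qquad u_j:=\frac{D_j}{(1-\rho^2)\rho^{2j}}\ge1\quad(0\le j<k).$$

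Summing the second identity of Lemma 3.1 and using these lower bounds,

$$\kappa X_0\ge\kappa\rho^{2k}+\kappa\alpha_0E_0+\sum_{j=1}^{k-1}(2+s_{j-1}+s_j)\rho^{2j}+\rho^{2k}.\tag{8}$$

By Lemma 3.3 and the inequality $2\sqrt u\ge2+\ln u$,

$$s_{j-1}+s_j\ge2\rho\sqrt{u_j/u_{j-1}}\ge2\rho+\rho\,(\ln u_j-\ln u_{j-1}).$$

The weights $\rho^{2j}$ decrease and $\ln u_j\ge0$, so summation by parts gives

$$\sum_{j=1}^{k-1}\rho^{2j}(\ln u_j-\ln u_{j-1})\ge-\rho^2\ln u_0.$$

Moreover, $2(1+\rho)\sum_{j=1}^{k-1}\rho^{2j}=(\kappa+1)(\rho^2-\rho^{2k})$. When we substitute in (8), all the terms containing $k$ cancel:

$$\kappa X_0\ge(\kappa+1)\rho^2+\kappa\alpha_0E_0-\rho^3\ln u_0.\tag{9}$$

We now use three facts about the terms of (9):

- $(\kappa+1)\rho^2=\kappa-1-2\rho$;
- $\kappa\alpha_0E_0\ge\frac{1+\rho}2(1+D_0)$, by Lemma 3.2(c) and $E_1\ge\rho^2$;
- $\ln u_0\le D_0-1-\ln(1-\rho^2)$.

The resulting coefficient of $D_0$ is $\frac{1+\rho}2-\rho^3>0$, so we may replace $D_0$ by its lower bound $1-\rho^2$. This gives

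$$\kappa X_0\ge\kappa-\rho-\frac{\rho^2+\rho^3}2+\rho^5+\rho^3\ln(1-\rho^2).\tag{10}$$

It remains to compare two functions of one variable. Since $\kappa=(1+\rho)/(1-\rho)$,

$$\ln\kappa+\rho^3\ln(1-\rho^2)=2\rho+\frac23\rho^3-\sum_{i\ge1}\frac{3\rho^{2i+3}}{i(2i+3)}.$$

Letting $\rho\to1$ in this identity shows that $\sum_{i\ge1}\frac3{i(2i+3)}=\frac83-2\ln2<\frac{31}{24}$. Hence (10) implies

$$\kappa X_0-\kappa+\ln\kappa\ \ge\ \rho-\frac{\rho^2}2+\frac{\rho^3}6-\frac7{24}\rho^5\ \ge\ \rho-\frac58\rho^2 .$$

We claim that $\rho-\frac58\rho^2\ge(\ln\kappa)^2/(2\kappa)$. If $\rho\le3/8$, the inequality $\ln\kappa\le(\kappa-1)/\sqrt\kappa$ gives

$$\frac{(\ln\kappa)^2}{2\kappa}\le2\rho^2\le\rho-\frac58\rho^2.$$

If $\rho\ge3/8$, concavity on $[3/8,1]$ gives

$$\rho-\frac58\rho^2\ge\frac{147}{512}>\frac2{e^2}=\max_{\kappa>1}\frac{(\ln\kappa)^2}{2\kappa}.$$

The claim follows. With $a=(\ln\kappa)/\kappa$, we conclude that $X_0\ge1-a+a^2/2\ge e^{-a}=\kappa^{-1/\kappa}$. □

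For short runs on ill-conditioned problems, the same lemmas give a better bound.

**Theorem 3.2.** Under the hypotheses of Theorem 3.1, for all $k\ge1$,

$$\|x^k-x^*\|_2\le\left[1+\frac{2k}\kappa\left(1+\Big(\frac2{\kappa-1}\Big)^{1/(2k)}\right)\right]^{-1/2}\|x^0-x^*\|_2 .$$

*Proof.* Suppose $x^k\neq0$ and scale so that $X_k=1$. Then $E_j\ge1$ for $j\le k$, and $E_0+E_1\ge D_0+2$. By Lemma 3.1,

$$\kappa(X_0-1)=\sum_{j<k}(1+s_j)(E_j+E_{j+1})\ge2k+D_0+2\sum_{j<k}s_j.$$

Consider the $2k$ numbers $D_0,\,2s_0,\,s_1,s_1,\dots,s_{k-1},s_{k-1}$. By Lemmas 3.3 and 3.2(b), their product is at least $2s_{k-1}D_{k-1}\ge2/(\kappa-1)$. By the arithmetic–geometric mean inequality, their sum is at least $2k\,(2/(\kappa-1))^{1/(2k)}$. □

These proofs can be read as follows. The error along the lowest eigenvector decays slowly only while the steps are short. By Lemma 3.3, short steps use up the decrease $D_j$ at a fast rate. Lemma 3.2(a) prevents $D_j$ from falling below about $4E_j/\kappa$. The total delay that short steps can cause is thus only logarithmic in $\kappa$.

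## 4. The sharpness of the bounds

From now on, $C$ denotes a positive absolute constant whose value may change between occurrences. Fix $\kappa>1$ and $k\ge1$. We construct a problem on which the first $k$ steps are almost equal and as short as Section 3 allows. Following Akaike, Ref. 1, we regard the squared entries of the gradient as a distribution on the spectrum.

Let $\eta\in(0,1/10]$. It will be fixed in Lemma 4.2, and until then the constants $C$ do not depend on it. Put $N=\lceil\log_2k\rceil$ and

$$\xi_i=1-\eta2^{-i}\quad(0\le i\le N),\qquad\xi_*=1+\beta\quad(\beta\ge0).$$

For $t=(t_0,\dots,t_{k-1})$ in the box $B=[2/5,3/5]^k$ and $0\le j\le k$, define

$$w_j(\xi_i)=8^{-i}\prod_{l<j}(\xi_i-t_l)^2,\qquad w_j(\xi_*)=\frac1\kappa\prod_{l<j}(\xi_*-t_l)^2,\qquad\omega_j=\frac{w_j(\xi_*)}{\sum_{i=0}^Nw_j(\xi_i)}.$$

The ratio $\omega_k$ is continuous in $(t,\beta)$ and increases strictly to infinity with $\beta$. We take $\beta=\beta(t)$ to be the smallest $\beta\ge0$ for which $\omega_k\ge\eta$. Then $\beta(t)$ is continuous, and $\omega_k=\eta$ whenever $\beta>0$.

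Let $\mu_j$ and $V_j$ be the mean and the variance of the probability distribution on $\{\xi_0,\dots,\xi_N,\xi_*\}$ proportional to $w_j$. For $0\le j<k$ put

$$\delta_j=\frac\eta{1+\eta j},\qquad\theta_j=\eta\beta(1+\beta)^{1-2(k-j)}.$$

The sequence $\delta_j$ decreases and $\theta_j$ is nondecreasing. Comparison with an integral and with a geometric series gives

$$\sum_{j\ge p}\delta_j^2\le2\delta_p,\qquad\sum_{j<k}\theta_j\le\eta.\tag{11}$$

**Lemma 4.1.** For all $t\in B$, $0\le j<k$ and $0\le p\le p'<k$,

$$|\mu_j-1|\le C\delta_j+\theta_j,\qquad\sum_{l=p}^{p'}V_l\le C\delta_p+\theta_{p'}.$$

*Proof.* Let $d=1-\xi_i\le1/10$. The quotient $(\xi_i-t_l)/(1-t_l)$ lies in $[1-\frac52d,\,1-\frac53d]$, so its square lies in $[e^{-6d},e^{-3d}]$.

Put $q_i=(1+\eta j)2^{-i}$. Then $1-\xi_i=\delta_jq_i$ and $q_i-1\le jd\le q_i$. Up to a positive factor independent of $i$, the weight $w_j(\xi_i)$ therefore lies between $q_i^3e^{-6q_i}$ and $e^3q_i^3e^{-3q_i}$.

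Since $1\le1+\eta j\le2^N$, some $q_i$ belongs to $(1/2,1]$. Hence

$$\frac{\sum_iw_j(\xi_i)(1-\xi_i)^2}{\sum_iw_j(\xi_i)}\le C\delta_j^2\sum_iq_i^5e^{-3q_i}\le C\delta_j^2.$$

The last step holds because the $q_i$ form a geometric progression of ratio $1/2$. The point $\xi_*$ has probability at most $\omega_j$, so

$$|\mu_j-1|\le C\delta_j+\beta\omega_j,\qquad V_j\le C\delta_j^2+\beta^2\omega_j.$$

If $\beta=0$, the lemma now follows from (11). If $\beta>0$, then $\omega_k=\eta$ and

$$\frac{\omega_{j+1}}{\omega_j}\ge\Big(\frac{1+\beta-t_j}{1-t_j}\Big)^2\ge(1+\beta)^2.$$

Thus $\omega_j\le\eta(1+\beta)^{-2(k-j)}$. This gives $\beta\omega_j\le\theta_j$ and $\sum_{l\le p'}\beta^2\omega_l\le\frac{1+\beta}{2+\beta}\,\theta_{p'}$, and the lemma again follows from (11). □

The next lemma selects a point $t$ that the Cauchy algorithm will reproduce.

**Lemma 4.2.** For a suitable absolute constant $\eta$, there exist $t\in B$ and $z_0,\dots,z_k\in[-C,C]$ such that $\sum_{j<k}(t_j-\frac12)^2\le C$ and, for $0\le j<k$,

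$$t_j=\frac{\mu_j}{1+e^{-z_j}},\qquad z_j+z_{j+1}=\ln\Big(1+\frac{V_j}{(\mu_j-t_j)^2}\Big).\tag{12}$$

*Proof.* Let $h=\lfloor k/2\rfloor$. Given $t\in B$, set $z_h=0$ and determine the other $z_j$ from the second equation in (12), going forwards and backwards. Define $\Psi_j(t)=\mu_j/(1+e^{-z_j})$ for $j<k$. The map $\Psi$ is continuous.

Since $\mu_j-t_j\ge3/10$, we have $0\le z_j+z_{j+1}\le12V_j$. By Lemma 4.1, $|z_j|\le C$ for all $j\le k$. More precisely, for $j<k$,

$$|z_j|+|\mu_j-1|\le C\sigma_j,\qquad\text{where }\sigma_j=\delta_{\min(j,h)}+\theta_{\max(j,h)}\le2\eta.$$

Therefore

$$|\Psi_j(t)-\tfrac12|\le|\mu_j-1|+\tfrac14|z_j|\le C_0\sigma_j,$$

with an absolute constant $C_0\ge1$. Fix $\eta=1/(20C_0)$. Then $\Psi$ maps $B$ into $B$, and Brouwer's theorem provides a fixed point $t$. This point satisfies (12).

Finally, $k-1-h\le h\le k-h$. By monotonicity and (11),

$$\sum_{j<k}\delta_{\min(j,h)}^2\le2\sum_{j\le h}\delta_j^2\le4\eta,\qquad\sum_{j<k}\theta_{\max(j,h)}^2\le2\sum_{h\le j<k}\theta_j^2\le2\eta^2.$$

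Hence $\sum_j(t_j-\frac12)^2\le C_0^2\sum_j\sigma_j^2\le C$. □

**Theorem 4.1.** There is an absolute constant $C$ such that, for all $\kappa>1$ and $k\ge1$,

$$\left|\,\kappa\ln\frac{W_k(\kappa)}{\rho^k}-k\big(1-\kappa^{-1/(2k)}\big)\right|\le C.$$

The lower bound is realized in dimension $\lceil\log_2k\rceil+3$.

*Proof.* Put $S=\kappa^{-1/(2k)}$ and $\phi=k(1-S)$. From $a-a^2/2\le1-e^{-a}\le a$ for $a\geq0$, we have

$$\frac{\ln\kappa}2-\frac{(\ln\kappa)^2}{8k}\le\phi\le\frac{\ln\kappa}2.\tag{13}$$

*The upper bound.* If $k\ge(\ln\kappa)^2$, then Theorem 3.1 and (13) give $\kappa\ln(W_k/\rho^k)\le\phi+1/8$.

If $k<(\ln\kappa)^2$, then $\kappa>e$. Theorem 3.2 and $\ln(1+a)\ge a-a^2/2$ give

$$\ln W_k\le-\frac12\ln\Big(1+\frac{2k(1+S)}\kappa\Big)\le-\frac{k(1+S)}\kappa+\frac{4k^2}{\kappa^2}.$$

Also $\ln(1/\rho)\le2/(\kappa-1)\le2/\kappa+4/\kappa^2$. Thus

$$\kappa\ln\frac{W_k}{\rho^k}\le\phi+\frac{8(\ln\kappa)^4}\kappa\le\phi+C.$$

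*The example.* Take $t$ and $z$ from Lemma 4.2, and let $\tau=(\kappa-1)/(1+\beta)$. Index the coordinates of $\mathbb R^{N+3}$ by $\xi\in\{0,\xi_0,\dots,\xi_N,\xi_*\}$, and let $Q$ be diagonal with entries

$$\lambda(\xi)=\kappa-\tau\xi.$$

Its extreme eigenvalues are $\lambda(\xi_*)=1$ and $\lambda(0)=\kappa$.

Let $M=\sum_{\xi\ne0}w_0(\xi)\in[1,3]$. Choose $g^0$ with squared entry $w_0(\xi)$ at each $\xi\ne0$, and squared entry $Me^{-z_0}$ at $\xi=0$. Set $f(x)=\frac12x^TQx$ and $x^0=Q^{-1}g^0$.

We claim that, for each $j\le k$, the squared entries of $g^j$ at the points $\xi\ne0$ are proportional to $w_j(\xi)$, and that their sum is $e^{z_j}$ times the squared entry at $0$.

This holds for $j=0$. Suppose it holds for some $j<k$. The mean of $\xi$, weighted by all the squared entries of $g^j$, is then $\mu_j/(1+e^{-z_j})=t_j$. Consequently

$$m_j=\kappa-\tau t_j,$$

and the step multiplies the entry at $\xi$ by $1-\lambda(\xi)/m_j=\tau(\xi-t_j)/m_j$. The new squared entries at $\xi\ne0$ are thus proportional to $w_{j+1}(\xi)$. By (12), $(\mu_j-t_j)/t_j=e^{-z_j}$, so their sum divided by the squared entry at $0$ is

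$$e^{z_j}\,\frac{(\mu_j-t_j)^2+V_j}{t_j^2}=e^{-z_j}\Big(1+\frac{V_j}{(\mu_j-t_j)^2}\Big)=e^{z_{j+1}}.$$

The claim follows by induction.

*The stepsizes.* Let

$$r_j=\frac{t_j}{1+\beta-t_j}=\frac{\kappa-m_j}{m_j-1}.$$

Consider the squared entry of the gradient at $0$ divided by that at $\xi_*$. Step $j$ multiplies this ratio by $r_j^2$. Its initial value is $\kappa Me^{-z_0}\ge\kappa/C$, and its value after $k$ steps is $e^{-z_k}(1+1/\omega_k)\le C$. Hence $\prod_{j<k}r_j^2\le C/\kappa$. The geometric mean $R$ of the $r_j$ therefore satisfies

$$R\le C^{1/(2k)}S\le(1+C/k)\,S.$$

Put $v_j=\ln(r_j/R)$, so that $\sum_jv_j=0$. The function $u\mapsto\ln\frac u{1+\beta-u}$ has derivative in $(0,5]$ on $[2/5,3/5]$. Thus $|v_j|\le1$. Since the mean minimizes the sum of squared deviations, we also have

$$\sum_jv_j^2\le25\sum_j(t_j-\tfrac12)^2\le C.$$

Using $e^v\le1+v+v^2$ for $|v|\le1$, we obtain

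$$\sum_{j<k}r_j\le R\,(k+C)\le kS+C.\tag{14}$$

*The lower bound.* The entry of $x^0$ at $\xi_*$ has absolute value $\kappa^{-1/2}$. Step $j$ multiplies it by

$$1-\frac1{m_j}=\rho\,\frac{\kappa+1}{\kappa+r_j}\ge\rho\exp\Big(\frac{1-r_j}{\kappa+1}\Big).$$

By (14),

$$\|x^k\|_2\ge\kappa^{-1/2}\rho^k\exp\Big(\frac{\phi-C}{\kappa+1}\Big).$$

On the other hand, $\tau\le\kappa$ gives $\lambda(\xi_i)\ge\kappa\eta2^{-i}$. Hence

$$\|x^0\|_2^2\le\frac1\kappa+\frac1{\kappa^2}\Big(Me^{-z_0}+\eta^{-2}\sum_{i\ge0}2^{-i}\Big)\le\frac1\kappa\Big(1+\frac C\kappa\Big).$$

By (13), $\phi/(\kappa+1)\ge(\phi-1)/\kappa$. Combining the last three estimates gives $\kappa\ln(W_k/\rho^k)\ge\phi-C$. □

## 5. Discussion

Theorem 4.1 and (13) show that the smallest constant that can stand in front of $\rho^k$, for all $k$ and all dimensions, is

$$\sup_{k\ge1}\frac{W_k(\kappa)}{\rho^k}=\kappa^{1/(2\kappa)}\,e^{O(1/\kappa)}.$$

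In particular, Theorem 3.1 fails for large $\kappa$ if $\kappa^{1/(2\kappa)}$ is replaced by $\kappa^{c/\kappa}$ with any $c<1/2$.

One iteration changes $\ln\rho^k$ by about $2/\kappa$. The uncertainty in (3) therefore amounts to a bounded number of iterations, as we now make precise.

**Corollary 5.1.** Let $\kappa>1$ and $0<\varepsilon\le1/2$, and let $K$ be the least $k$ with $W_k(\kappa)\le\varepsilon$. Then, for an absolute constant $C$,

$$\frac{\ln(1/\varepsilon)}{\ln(1/\rho)}+\frac{\ln\kappa}4-C\ \le\ K\ \le\ \left\lceil\frac{\ln(1/\varepsilon)}{\ln(1/\rho)}+\frac{\ln\kappa}4\right\rceil .$$

*Proof.* Put $\ell=\ln(1/\rho)$, so that $2/\kappa\le\ell\le2/(\kappa-1)$. The upper bound follows from Theorem 3.1 and $1/(\kappa\ell)\le1/2$.

For the lower bound, (5) gives $K\ge\frac12(\kappa-1)\ln2$, so $(\ln\kappa)^2/K\le C$. Theorem 4.1 and (13) then yield

$$K\ell\ge\ln\frac1\varepsilon+\frac{\frac12\ln\kappa-C}\kappa.$$

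Divide by $\ell$ and use $\frac12-\frac1{2\kappa}\le\frac1{\kappa\ell}\le\frac12$. □

As an illustration, take $\kappa=10^4$ and $\varepsilon=10^{-2}$. The theorem of Ref. 6 guarantees this accuracy after $92\,099$ iterations. The bound (1) needs $46\,052$, and the powers of the best one-step factor need about $46\,000$. Corollary 5.1 gives $23\,029$, and by (5) no guarantee can be below $23\,026$.

For $k=1$ the bound of Ref. 10 is sharp, and we do not improve on it. The gain here comes from treating the steps together.

Two questions remain. We have not found the exact value of the bounded term in (3), nor of the universal constant $\sup_{k,\kappa}W_k(\kappa)/\rho^k$, which is below $1.21$. Also, the examples of Section 4 use about $\log_2k$ distinct eigenvalues, and we have not determined the worst case when the dimension $n\ge3$ is held fixed.
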